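# A Short Convergence Proof for an Algorithm for Fixed Point Problems and Quasimonotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yin, Wu, and Wen combined the iterations of Ishikawa and Tseng to find, in a Hilbert space, a fixed point of a Lipschitz pseudocontraction that solves a Lipschitz quasimonotone variational inequality. We give a short, self-contained proof that their algorithm converges weakly to such a point. We keep their step-size bound, their demiclosedness condition, and their assumption that some fixed point solves the dual inequality. Their finite set of exceptional zeros may now be countable. Their theorem as printed also says that the limit solves the dual inequality. We show that this clause is false in general and determine exactly when it holds for all starting points.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed, and convex, and $f\colon H\to H$ is continuous. The variational inequality for $f$ on $C$ asks for a point $u\in C$ with

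$$\langle f(u),x-u\rangle\ge 0,\quad \forall x\in C. \tag{1}$$

Its solutions form the set $\mathrm{Sol}(C,f)$.

For monotone Lipschitz $f$, a standard way to solve (1) is Tseng's method [1]:

$$w_n=\mathrm{proj}_C[u_n-\varsigma f(u_n)],\qquad u_{n+1}=w_n+\varsigma[f(u_n)-f(w_n)]. \tag{2}$$

Boţ et al. [2] treated relaxed and self-adaptive versions of (2) for pseudomonotone $f$. Such analyses control the distance from the iterates to points of the dual solution set

$$\mathrm{Sol}^d(C,f)=\{u\in C:\ \langle f(x),x-u\rangle\ge 0,\ \forall x\in C\}. \tag{3}$$

Testing (3) at $u+t(x-u)$, dividing by $t$, and letting $t\downarrow0$ gives $\mathrm{Sol}^d(C,f)\subset\mathrm{Sol}(C,f)$. For quasimonotone $f$ this inclusion can be strict.

Liu and Yang [3] handled quasimonotone, Lipschitz, sequentially weakly continuous $f$ with $\mathrm{Sol}^d(C,f)\neq\emptyset$. They showed that each weak cluster point is a dual solution or a zero of $f$, and they obtained weak convergence when only finitely many zeros in $C$ are not dual solutions. Wang et al. [4] replaced finiteness by a separation condition, and Peng et al. [5] recently studied an inertial variant. Yin, Wu, and Wen [6] added an Ishikawa step [7], so that the limit is also a fixed point of a pseudocontraction $T$.

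Our aim is a simpler proof of [6, Theorem 1]. **That statement needs one correction.** It places the limit in $\mathrm{Sol}^d(C,f)\cap\mathrm{Fix}(T)$, which fails even on the real line (Example 1). What holds is that the limit lies in $\mathrm{Sol}(C,f)\cap\mathrm{Fix}(T)$, as the abstract and introduction of [6] announce, and that it is a dual solution unless it is a zero of $f$. We prove this under slightly weaker hypotheses than those of [6].

The proof in [6] takes fifty numbered formulas and quotes two lemmas on pseudocontractions. Ours uses only basic Hilbert space facts, and it is shorter for three reasons.

(i) *One estimate covers both halves of the algorithm.* Lemma 1 is the basic inequality of the hybrid proximal extragradient method of Solodov and Svaiter [8], who noted that it covers Tseng's step. We observe that it also covers Ishikawa's step, and so recover the estimate of [7] with no separate computation.

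(ii) *One inequality identifies the cluster points.* The arguments in [4–6] distinguish cases according to the size of $f$ along a subsequence, normalize these values, and perturb a test point by an auxiliary null sequence, following the pseudomonotone case [2, 9]. We start from a violated dual inequality and perturb by a fixed multiple of $f(w_n)$, which bounds $\|f(w_n)\|^2$ directly. The stability of a violated dual inequality was used for existence theorems by Aussel and Hadjisavvas [10].

(iii) *No separating neighborhoods are needed.* The proofs in [4, 6] surround the possible cluster points by disjoint regions and trap the iterates in one of them. We use instead the one-dimensional case of Ostrowski's connectedness argument ([11, Theorem 26.1]; see also [12, Lemma 2.6]), proved in Lemma 2.

The two remaining ingredients are the classical arguments of Minty [13] and Opial [14], which are written out where they occur.

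## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $\omega_w(u_n)$ for the set of weak limits of subsequences of $\{u_n\}$, and $\mathrm{Fix}(T)$ for the fixed point set of $T$. Countable sets may be finite or empty.

The operator $f$ is *quasimonotone* if, for all $x,y\in H$,

$$\langle f(x),y-x\rangle>0\ \Longrightarrow\ \langle f(y),y-x\rangle\ge0. \tag{4}$$

An operator $T$ is *pseudocontractive* if, with $A=I-T$,

$$\|T(x)-T(y)\|^2\le\|x-y\|^2+\|A(x)-A(y)\|^2 \tag{5}$$

for all $x,y$ in its domain. Expanding the left side with $T=I-A$ turns (5) into

$$\langle A(x)-A(y),x-y\rangle\ge0. \tag{6}$$

The metric projection onto $C$ satisfies

$$\langle y-\mathrm{proj}_C[y],\,x-\mathrm{proj}_C[y]\rangle\le0,\quad\forall y\in H,\ x\in C. \tag{7}$$

**Lemma 1.** *Let $x,p,b,d\in H$ and $\sigma,\varepsilon\ge0$ satisfy*

$$\|d-b\|\le\sigma\|b\|,\qquad\langle d,x-b-p\rangle\ge-\varepsilon\|b\|^2. \tag{8}$$

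*Then, for $t\in[0,1]$,*

$$\|x-td-p\|^2\le\|x-p\|^2-t(1-2\varepsilon-\sigma^2)\|b\|^2. \tag{9}$$

*Proof.* Since $t^2\le t$,

$$\begin{aligned}\|x-p\|^2-\|x-td-p\|^2&\ge t\big(2\langle d,x-p\rangle-\|d\|^2\big)\\&=t\big(\|b\|^2+2\langle d,x-b-p\rangle-\|d-b\|^2\big).\end{aligned} \tag{10}$$

Now apply (8). □

**Lemma 2.** *If $\{u_n\}\subset H$ is bounded, $u_{n+1}-u_n\to0$, and $\omega_w(u_n)$ is countable, then $\{u_n\}$ converges weakly.*

*Proof.* Fix $h\in H$ and put $s_n=\langle u_n,h\rangle$. If $\liminf s_n<c<\limsup s_n$, then $s_n\le c<s_{n+1}$ for infinitely many $n$. Along these indices $s_n\to c$, because $s_{n+1}-s_n\to0$. Extracting a weakly convergent subsequence gives $c=\langle z,h\rangle$ for some $z\in\omega_w(u_n)$. Only countably many numbers have this form, so $\liminf s_n=\limsup s_n$.

Thus $\langle u_n,h\rangle$ converges for every $h$. For any fixed point $x^*$ of the nonempty set $\omega_w(u_n)$, the limit must be $\langle x^*,h\rangle$. □

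## 3. Main Results

We work under three conditions.

(C1) The operator $f\colon H\to H$ is quasimonotone and $\kappa$-Lipschitz, and

$$x_n\rightharpoonup x\ \text{ and }\ \liminf_{n\to\infty}\|f(x_n)\|=0\quad\Longrightarrow\quad f(x)=0. \tag{P}$$

(C2) The operator $T\colon H\to H$ is pseudocontractive and $L$-Lipschitz.

(C3) The set $\Gamma=\mathrm{Sol}^d(C,f)\cap\mathrm{Fix}(T)$ is nonempty, and the following set is countable:

$$E=\{x\in C\cap\mathrm{Fix}(T):f(x)=0\}\setminus\mathrm{Sol}^d(C,f). \tag{11}$$

*Remark 1.* Conditions (C1) and (C2) are those of [6]. Condition (C3) is weaker than its counterpart there, which requires the larger set $\{x\in C:f(x)=0\}\setminus\mathrm{Sol}^d(C,f)$ to be finite.

**Algorithm 1** (see [6]). Choose $u_0\in H$, $\varsigma_0>0$, $\beta\in(0,1)$, and sequences $\{\alpha_n\},\{\varpi_n\},\{\zeta_n\}$ in $(0,1]$. For $n=0,1,\dots$, perform the following steps.

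*Step 1 (Ishikawa step).*

$$\hat v_n=(1-\varpi_n)u_n+\varpi_nT(u_n),\qquad v_n=(1-\alpha_n)u_n+\alpha_nT(\hat v_n). \tag{12}$$

*Step 2 (Tseng step).*

$$\begin{aligned}w_n&=\mathrm{proj}_C[v_n-\varsigma_nf(v_n)],\\u_{n+1}&=(1-\zeta_n)v_n+\zeta_nw_n+\zeta_n\varsigma_n[f(v_n)-f(w_n)].\end{aligned} \tag{13}$$

*Step 3 (step size).* Keep $\varsigma_{n+1}=\varsigma_n$ if $f(v_n)=f(w_n)$. Otherwise put

$$\varsigma_{n+1}=\min\left\{\varsigma_n,\frac{\beta\|v_n-w_n\|}{\|f(v_n)-f(w_n)\|}\right\}. \tag{14}$$

*Remark 2.* The step sizes are nonincreasing and at least $\min\{\varsigma_0,\beta/\kappa\}$, so they have a positive limit. Hence Step 3 gives

$$\varsigma_n\|f(v_n)-f(w_n)\|\le\beta_n\|v_n-w_n\|,\quad\text{where }\beta_n=\beta\varsigma_n/\varsigma_{n+1}\to\beta<1. \tag{15}$$

**Theorem 1.** *Assume (C1)–(C3), $\liminf_{n\to\infty}\zeta_n>0$, and*

$$0<\underline\alpha\le\alpha_n\le\varpi_n\le\overline\varpi<\frac1{\sqrt{1+L^2}+1},\quad\forall n\ge0. \tag{16}$$

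*Then the iterates $u_n$ of Algorithm 1 converge weakly to a point $x^*\in\Gamma\cup E\subset\mathrm{Sol}(C,f)\cap\mathrm{Fix}(T)$. In particular, $x^*\in\Gamma$ if $f(x^*)\ne0$ or $E=\emptyset$.*

*Proof.* **Descent.** Let $p\in\Gamma$ and $A=I-T$, and put

$$\begin{aligned}a_n&=u_n-\hat v_n=\varpi_nA(u_n),&d_n&=\varpi_n[u_n-T(\hat v_n)]=\varpi_n[a_n+A(\hat v_n)],\\b_n&=v_n-w_n,&e_n&=b_n-\varsigma_n[f(v_n)-f(w_n)].\end{aligned} \tag{17}$$

The two steps then read $v_n=u_n-(\alpha_n/\varpi_n)d_n$ and $u_{n+1}=v_n-\zeta_ne_n$.

For the first step, (6) and $A(p)=0$ give $\langle A(y),y-p\rangle\ge0$ for all $y$. Using the Lipschitz bound on $T$, and then this inequality at $\hat v_n$ and at $u_n$, we get

$$\begin{aligned}\|d_n-a_n\|&=\varpi_n\|T(u_n)-T(\hat v_n)\|\le L\varpi_n\|a_n\|,\\\langle d_n,\hat v_n-p\rangle&\ge\varpi_n\langle a_n,u_n-a_n-p\rangle\ge-\varpi_n\|a_n\|^2.\end{aligned} \tag{18}$$

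For the second step, (15) says that $\|e_n-b_n\|\le\beta_n\|b_n\|$, and (7) with $y=v_n-\varsigma_nf(v_n)$ says that

$$\langle e_n,w_n-x\rangle\ge\varsigma_n\langle f(w_n),w_n-x\rangle,\quad\forall x\in C. \tag{19}$$

Since $p$ is a dual solution and $w_n\in C$, this gives $\langle e_n,w_n-p\rangle\ge0$.

So Lemma 1 applies to $(x,b,d)=(u_n,a_n,d_n)$ with $(\sigma,\varepsilon)=(L\varpi_n,\varpi_n)$, and to $(v_n,b_n,e_n)$ with $(\sigma,\varepsilon)=(\beta_n,0)$. Together,

$$\|u_{n+1}-p\|^2\le\|u_n-p\|^2-\frac{\alpha_n}{\varpi_n}(1-2\varpi_n-L^2\varpi_n^2)\|a_n\|^2-\zeta_n(1-\beta_n^2)\|b_n\|^2. \tag{20}$$

The last number in (16) is the positive root of $1-2s-L^2s^2$. Hence, for large $n$, both coefficients in (20) exceed a positive constant. It follows that $\|u_n-p\|$ converges for each $p\in\Gamma$, that $\{u_n\}$ is bounded, and that $a_n,b_n\to0$. By (18) and (15), also $d_n,e_n\to0$. Therefore

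$$A(u_n)\to0,\qquad w_n-u_n\to0,\qquad u_{n+1}-u_n\to0. \tag{21}$$

**Cluster points.** We show that $\omega_w(u_n)\subset\Gamma\cup E$. In this part, $n$ runs through a subsequence along which $u_n\rightharpoonup z$. Then $w_n\rightharpoonup z$, so $z\in C$.

Taking $y=u_n$ in (6) and passing to the limit gives $\langle A(x),x-z\rangle\ge0$ for all $x$. For $x=z-tA(z)$ with $0<t\le1$, this reads $\langle A(z-tA(z)),A(z)\rangle\le0$. Letting $t\downarrow0$ yields $A(z)=0$, so $z\in\mathrm{Fix}(T)$.

Suppose that $z\notin\Gamma$. Then $\langle f(x),z-x\rangle>0$ for some $x\in C$. Put $x_n=x+tf(w_n)$, where $0<t\le1$. Since $f$ is Lipschitz and $\{w_n\}$, $\{f(w_n)\}$ are bounded, there is a constant $M$, independent of $n$ and $t$, such that

$$\langle f(x_n),w_n-x_n\rangle\ge\langle f(x),w_n-x\rangle-Mt. \tag{22}$$

Fix $t$ with $Mt<\langle f(x),z-x\rangle$. For large $n$ the right side of (22) is positive, so (4) gives $\langle f(w_n),w_n-x_n\rangle\ge0$. By the definition of $x_n$ and (19),

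$$t\|f(w_n)\|^2\le\langle f(w_n),w_n-x\rangle\le\varsigma_n^{-1}\langle e_n,w_n-x\rangle\to0. \tag{23}$$

Now (P) gives $f(z)=0$, so $z\in E$.

**Convergence.** If $p,q\in\omega_w(u_n)\cap\Gamma$, then the whole sequence $2\langle u_n,p-q\rangle=\|u_n-q\|^2-\|u_n-p\|^2+\|p\|^2-\|q\|^2$ converges. Its limit equals both $2\langle p,p-q\rangle$ and $2\langle q,p-q\rangle$, so $p=q$. Thus $\omega_w(u_n)$ has at most one point outside $E$ and is countable. By (21) and Lemma 2, $\{u_n\}$ converges weakly, and its limit lies in $\Gamma\cup E$.

Finally, dual solutions and zeros of $f$ in $C$ both solve (1), so $\Gamma\cup E\subset\mathrm{Sol}(C,f)\cap\mathrm{Fix}(T)$. □

*Remark 3.* Theorem 1 covers all parameters allowed in [6, Theorem 1], where the fraction in (16) is typeset without parentheses. It also allows $\alpha_n=\varpi_n$ and $\zeta_n=1$.

Its description of the limit is exact. If $u_0\in\Gamma\cup E$, then $u_0$ is a fixed point of $T$ that solves (1), so the iteration is constant. The set of possible limits is therefore precisely $\Gamma\cup E$. In particular, the printed conclusion $x^*\in\Gamma$ of [6] holds for every starting point if and only if $E=\emptyset$.

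The hypotheses of [6] do not force $E=\emptyset$, as the following variant of an example in [3] shows.

*Example 1.* Let $H=\mathbb R$, $C=[-1,1]$, $T=I$, and $f(x)=|x|$. The function $f$ is $1$-Lipschitz, satisfies (P), and is quasimonotone because it is nonnegative. Its only zero is $0$, and $\Gamma=\{-1\}$. Take $\varsigma_0=\beta=\zeta_n=1/2$, $\alpha_n=1/4$, and $\varpi_n=1/3$. Then all hypotheses of [6, Theorem 1] hold. For every $u_0\in[0,1]$ we get $\varsigma_n=1/2$, $v_n=u_n$, $w_n=u_n/2$, and $u_{n+1}=7u_n/8$. Hence $u_n\to0\notin\Gamma$.

The assumption on $E$ cannot simply be deleted either. In the next example the algorithm produces a winding sequence similar to the one in [12, Example 2.10].

*Example 2.* Let $H=C=\mathbb C$, regarded as the real plane, let $T=I$, and let $D$ be the closed unit disc. Put

$$f(x)=i(x-\mathrm{proj}_D[x])=i\,g(x)x,\qquad g(x)=1-1/\max\{1,|x|\}.$$

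Then $f$ is $1$-Lipschitz and satisfies (P), and $0\in\Gamma$. It is quasimonotone because $g\ge0$ and $\langle ix,y-x\rangle=\langle iy,y-x\rangle$.

Take the parameters of Example 1 and $|u_0|>1$, and write $s_n=g(w_n)$. Then $\varsigma_n=1/2$ and

$$w_n=\Big(1-\frac{i\,g(u_n)}2\Big)u_n,\qquad u_{n+1}=\Big(1-\frac{g(u_n)s_n}8-\frac{i\,s_n}4\Big)u_n.$$

Hence $g(u_n)\le s_n<1$ and, inductively, $|u_{n+1}|-1\ge(1-s_n/8)(|u_n|-1)>0$. If $\sum s_n$ were finite, we would get $\inf|u_n|>1$ and then $\inf s_n>0$, a contradiction. So $\sum s_n=\infty$. Step $n$ turns the iterate clockwise through an angle between $\arctan(s_n/4)$ and $\pi/2$. The iterates therefore circle $D$ infinitely often and do not converge.

We finish by recovering the two corollaries of [6].

**Corollary 1.** *Let $f$ satisfy (C1), let $\mathrm{Sol}^d(C,f)\ne\emptyset$, and let $\{x\in C:f(x)=0\}\setminus\mathrm{Sol}^d(C,f)$ be countable. If $\zeta_n\in(0,1]$ and $\liminf\zeta_n>0$, then the iteration given by Steps 2 and 3 with $v_n=u_n$ converges weakly to a point of $\mathrm{Sol}(C,f)$.*

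*Proof.* Apply Theorem 1 with $T=I$ and $\alpha_n=\varpi_n=1/3$. □

**Corollary 2.** *Let $T\colon C\to C$ be an $L$-Lipschitz pseudocontraction with a fixed point, and assume (16). For $u_0\in C$, the iteration given by Step 1 with $u_{n+1}=v_n$ converges weakly to a point of $\mathrm{Fix}(T)$.*

*Proof.* This is Algorithm 1 with $f=0$, for which $\Gamma=\mathrm{Fix}(T)$ and $E=\emptyset$. The proof of Theorem 1 needs $T$ only at $p$, $u_n$, $\hat v_n$, $z$, and $z-tA(z)=(1-t)z+tT(z)$. All these points lie in $C$, so that proof applies. □
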